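# Cluster Selection Under a Shared Unknown Density Generator: A Square-Root Law, Minimal Penalties, and the Inconsistency of BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a superfluous cluster is determined for elliptical location mixtures in dimension $p\ge2$ whose clusters share an unknown scatter matrix and an unknown density generator. The generator is smooth, has polynomial tails, and is fitted by maximum likelihood with $J\asymp n^{\gamma}$ spline coefficients, $0<\gamma<1/3$. An additional cluster introduces only $p+1$ parameters, yet the log-likelihood gained by overfitting is of order $\sqrt{J\log J}$. With $k$ fitted clusters, the gain is $\sqrt{pkJ\log J}$ up to a factor that tends to one as $k$ grows, whatever the true centers, weights, and generator. The minimal consistent penalty therefore has order $\sqrt{J\log J}$, which is $n^{1/10}\sqrt{\log n}$ at the customary resolution $J\asymp n^{1/5}$. BIC is inconsistent, and at this resolution it already prefers $p+1$ clusters to one in a homogeneous population with finite fourth moments. No separation between clusters is required.

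## 1 Introduction

In model-based clustering, the number of clusters is usually chosen by penalized likelihood. The penalty must exceed what a superfluous cluster can gain by fitting noise, and any excess makes real clusters harder to detect. The smallest adequate penalty is thus a basic characteristic of a mixture model.

Teng, Fan, Chiang, Huang and Lim (2026) study a semiparametric clusterwise elliptical distribution (SCED), in which the clusters are translates of one elliptical law with an unspecified generator. Feng and Zhuang (2026) consider the same model in high dimensions. The semiparametric information criterion (SPIC) of the former paper charges each cluster about $\frac12n^{1/5}\log n$ units of log-likelihood, to account for the estimation of its density. The generator, however, is estimated only once, and an additional cluster brings just a center and a weight. One would expect the nonparametric cost to cancel when two cluster numbers are compared, leaving the logarithmic penalty of BIC. Does it cancel?

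This article shows that it cancels only down to its square root. Replace every true center by a small cloud of centers whose low-order moments are spherically symmetric. A slight change of generator then restores the true density almost exactly. If the cloud is wider than the resolution of the generator, however, the $J$ fitted coefficients act on nearly orthogonal directions of the sampling noise. Each cloud thus supplies a fresh, approximately $\chi^2_J$ statistic, and the likelihood selects the largest of polynomially many.

Two lines of earlier work are relevant. The first concerns mixtures with a parametric kernel. Under compactness and regularity conditions, the overfitted likelihood ratio is bounded in probability (Dacunha-Castelle and Gassiat, 1999) and BIC is consistent (Keribin, 2000). Gassiat and van Handel (2013) show that the minimal penalty for strong consistency in location mixtures has order $\log\log n$. In Gaussian and Poisson mixtures, the ratio can remain bounded even against nonparametric mixing distributions (Zhang and Volgushev, 2025). Divergence caused by many nearly independent alternatives goes back to Hartigan (1985) and Fukumizu (2003), at logarithmic or slower rates. Our lower bound follows their strategy, with subspaces of growing dimension in place of single score functions.

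The second line concerns nonparametric nuisance parameters. In regular models they cancel from profile likelihood ratios (Murphy and van der Vaart, 2000), whereas a likelihood ratio with $J$ degrees of freedom fluctuates on the scale $\sqrt J$ (Portnoy, 1988; Fan, Zhang and Zhang, 2001). The corresponding order $n^{1/10}$ appears as a remainder in the consistency proof for SPIC, which assumes a truth-centered localization and exact recovery of the latent partition. Two subsequent papers add a term of order $n^{1/10}\log n$ to the penalty and retain $n^{1/5}\log n$ as its leading term (Teng, Fan, Chiang and Lim, 2026; *Optimal Classification with Latent Clusters*, 2026). We know of no earlier lower bound on the penalty for the SCED.

There are three main results:

1. an upper bound on the gain from overfitting, valid for every number of fitted clusters and without localization;
2. a matching lower bound, with the exact constant when many clusters are fitted, and explicit small examples;
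3. the order of the minimal penalty, and with it the inconsistency of BIC.

Section 2 specifies the model, and Section 3 defines the likelihood and the selection rule. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Clusterwise Elliptical Distributions with a Shared Generator

Let $p\ge2$ and $\nu>0$, and let $q(x)\propto(1+|x|^2)^{-(p+\nu)/2}$ be a probability density on $\mathbb R^p$. Put $\Psi(v)=v/(1+v)$. If $U$ has density $q$, then $\Psi(|U|^2)$ has the $\mathrm{Beta}(p/2,\nu/2)$ law, denoted by $\beta$. For a function $s$ on $[0,1]$, define
$$F_s(x)=q(x)\,s\big(\Psi(|x|^2)\big),\qquad\text{so that}\quad\int F_s\,dx=\int s\,d\beta .$$
Every spherical density has this form, and we refer to $s$ as the generator. The marginal density of a $k$-cluster SCED is
$$f_{\eta,s}(x)=\sum_{c=1}^k\omega_c|\Sigma|^{-1/2}F_s\big(\Sigma^{-1/2}(x-\mu_c)\big),\tag{2.1}$$
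where $\eta=(\omega,\theta)$ and $\theta=(\mu_1,\dots,\mu_k,\Sigma)$.

Fix $\Lambda>1$. The parameter space $\mathcal H_k$ is defined by
$$\omega_c\ge0,\quad\sum_c\omega_c=1,\quad|\mu_c|\le\Lambda,\quad\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I,\quad\Sigma_{11}=1 .$$
The number of free coordinates in $\theta$ is
$$d_k=pk+p(p+1)/2-1 .$$
The generator ranges over the set $\mathcal S$ of measurable functions with $\Lambda^{-1}\le s\le\Lambda$ and $\int s\,d\beta=1$.

For suitable $\Lambda$, this class contains the multivariate $t_\nu$ distribution with any given scale, as well as non-monotone, shell-shaped clusters. All likelihood ratios in the model are uniformly bounded. The divergence found below is therefore not caused by outliers, degenerate scatter matrices, or an unbounded parameter space.

## 3 Estimation and Cluster Selection

Divide $[0,1]$ into $N$ consecutive cells $I_1,\dots,I_N$ of equal $\beta$-probability. Let $E_J$ be the space of splines of fixed order $m\ge2$ on these cells, that is, piecewise polynomials of degree less than $m$ with $m-2$ continuous derivatives. Its dimension is $J=N+m-1$, and $1/J$ plays the role of a bandwidth.

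Given independent observations $X_1,\dots,X_n$ from a density $f^{\rm o}$, the maximized marginal log-likelihood is
$$\ell_k=\max_{\eta\in\mathcal H_k}\ \max_{s\in\mathcal S\cap E_J}\ \sum_{i=1}^n\log f_{\eta,s}(X_i).\tag{3.1}$$
The same spline space is used for every $k$. The models are nested, and their parameter counts increase by $p+1$ at each step.

For a fixed upper bound $\bar k$ and a penalty $a_n\ge0$ per cluster, let
$$\hat k=\text{the smallest maximizer of }\ \ell_k-ka_n\ \text{ over }1\le k\le\bar k.\tag{3.2}$$
BIC corresponds to $a_n=\frac12(p+1)\log n$. The SPIC penalty adds $\frac12n^{1/5}\log n$ to this value.

**Remark 1.** Teng, Fan, Chiang, Huang and Lim (2026) insert into the marginal likelihood a kernel estimate of the generator computed from an estimated partition. Criterion (3.1) maximizes over the generator, so it needs no partition. Our theorems concern (3.1) and make no claim about the kernel plug-in.

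## 4 Asymptotic Properties

### 4.1 An Upper Bound on the Gain from Overfitting

We use the following assumptions.

- **A1.** $f^{\rm o}=f_{\eta^{\rm o},s^{\rm o}}$ with $(\eta^{\rm o},s^{\rm o})\in\mathcal H_{k^*}\times\mathcal S$, and $k^*$ is the smallest integer admitting such a representation. Moreover, $|\mu_a^{\rm o}|<\Lambda$ for all $a$, and $s^{\rm o}$ is continuous with $\Lambda^{-1}<s^{\rm o}<\Lambda$ on $[0,1]$.
- **A2.** $J\asymp n^\gamma$ for some $0<\gamma<1/3$.
- **A3.** $s^{\rm o}\in C^\infty[0,1]$ and $m>\max(p,\nu)/(4\gamma)$.

Under A1 the true weights are positive and the true centers are distinct, but the clusters may overlap to any degree. Assumption A2 permits a quadratic expansion of the likelihood with error $o(\sqrt J)$. Assumption A3 removes the smoothing bias: the approximation error $e_J=\inf_{s\in E_J}\|s-s^{\rm o}\|_\infty$ then satisfies $ne_J^2\to0$.

**Theorem 1.** *Under A1 and A2, for every fixed $k\ge k^*$,*
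$$\ell_k-\ell_{k^*}\le\sqrt{d_kJ\log J}+O_p\big(\sqrt J+ne_J^2\big).$$
*For every $k<k^*$, there is $c>0$ such that $P(\ell_k-\ell_{k^*}\le-cn)\to1$.*

*Proof.* See Appendix A.2.

**Remark 2.** If $J\asymp n^{1/5}$ and only second-order accuracy $e_J=O(J^{-2})$ is available, the bound is $O_p(n^{1/5})$. The SPIC penalty is then consistent in (3.2) without any recovery of labels. In this bound, the order $n^{1/5}$ comes entirely from the smoothing bias.

### 4.2 The Square-Root Law

The next theorem shows that Theorem 1 is sharp in order and, for large $k$, in its constant.

**Theorem 2.** *Under A1–A3, for every $\epsilon>0$ there is $k_\epsilon$ such that, for every fixed $k\ge k_\epsilon$,*
$$P\left(1-\epsilon\le\frac{\ell_k-\ell_{k^*}}{\sqrt{pk\,J\log J}}\le1+\epsilon\right)\longrightarrow1\quad\text{as }n\to\infty .$$

*Proof.* See Appendix A.3.

The normalization does not involve the true distribution, the tail index, or the spline order. It also counts only the $pk$ coordinates of the centers, and the weights contribute nothing at this order.

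The effect does not require a large $k$. A finite subset of the unit sphere is a *spherical $t$-design* if its equally weighted moments up to order $t$ are those of the uniform law on the sphere (Delsarte, Goethals and Seidel, 1977).

**Theorem 3.** *Suppose that A1–A3 hold with $k^*=1$ and $\nu>4$. If $\mathbb R^p$ contains a spherical $t$-design with $k$ points and $\gamma>2/(4t+5)$, then there is $c>0$ such that*
$$P\big(\ell_k-\ell_1\ge c\sqrt{J\log J}\,\big)\longrightarrow1 .$$

*Proof.* See Appendix A.4.

Three elementary designs give the following cases.

| Design | $t$ | Fitted clusters $k$ | Sufficient resolution |
|---|---|---|---|
| Antipodal pair | 1 | $2$ | $\gamma>2/9$ |
| Regular simplex | 2 | $p+1$ | $\gamma>2/13$ |
| Cross-polytope | 3 | $2p$ | $\gamma>2/17$ |

With $J$ read as an inverse bandwidth, the simplex covers both bandwidth orders used by Teng, Fan, Chiang, Huang and Lim (2026), namely $n^{-1/5}$ and $n^{-13/80}$. The cross-polytope covers their whole admissible range, $1/8\le\gamma\le1/5$.

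### 4.3 The Minimal Penalty for the Number of Clusters

**Theorem 4.** *Suppose that A1–A3 hold and that $\bar k\ge k^*$ is fixed.*

*(i) If $a_n=o(n)$ and $\liminf a_n/\sqrt{J\log J}>\sqrt{d_{\bar k}}$, then $P(\hat k=k^*)\to1$.*

*(ii) There are $k_1$ and $c_1>0$ such that $P(\hat k>k^*)\to1$ whenever $\bar k\ge k_1$ and $a_n\le c_1\sqrt{J\log J}$. In the setting of Theorem 3, $k_1$ may be taken to be the size of the design.*

*(iii) If $a_n=o(\sqrt{J\log J})$, as for BIC, then for every $\epsilon\in(0,1)$ and every sufficiently large $\bar k$, $P\big(\hat k>(1-\epsilon)\bar k\big)\to1$.*

*Proof.* See Appendix A.5.

For $J\asymp n^{1/5}$, the minimal penalty has order $n^{1/10}\sqrt{\log n}$, the square root of the order of the SPIC penalty. The sufficient penalty in part (i) depends only on $p$, $\bar k$, and $J$.

## 5 Concluding Remarks and Future Challenges

Sharing a generator among clusters reduces its effect on cluster selection from order $J$ to order $\sqrt{J\log J}$, and no further. Counting parameters misses this effect because the additional centers change the directions in which the existing generator coefficients act.

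The results have several limits. They assume polynomial tails with a specified index and a fixed bound $\bar k$. Gaussian or compactly supported generators have unbounded likelihood ratios and require other arguments. The exact constant for a given small $k$ remains open, as does the corresponding law for kernel plug-in criteria. Finally, the statements are asymptotic. Since $n^{1/10}$ grows slowly, they do not imply that BIC fails at moderate sample sizes, and no numerical study is reported here.

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.* 27, 1178–1209.

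de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata* 6, 363–388.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* 29, 153–193.

Feng, L. and Zhuang, D. (2026). Semiparametric elliptical mixture clustering for high-dimensional data. arXiv:2605.08995.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 833–851.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 1115–1128.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

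Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62, 49–66.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95, 449–465.

*Optimal Classification with Latent Clusters* (2026). arXiv:2612.18665.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

Teng, J.-C., Fan, S.-H., Chiang, C.-T., Huang, M.-Y. and Lim, A. (2026). Unsupervised learning under a general semiparametric clusterwise elliptical distribution: efficient estimation, optimal clustering, and consistent cluster selection. arXiv:2604.07917.

Teng, J.-C., Fan, S.-H., Chiang, C.-T. and Lim, A. (2026). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.

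Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

## Appendix

Throughout, A1 and A2 hold and $k$ is fixed. Positive constants $c,C$ may depend on $k$ and on the model, but not on $n$ or $\eta$. The norms of $L^2(f^{\rm o}dx)$, $L^2(\beta)$, and $L^2(dx)$ are $\|\cdot\|$, $\|\cdot\|_\beta$, and $\|\cdot\|_2$. The space $E_J$ carries the norm $\|\cdot\|_\beta$. Operator and Hilbert–Schmidt norms have subscripts op and HS. We abbreviate $\sum_{i=1}^ng(X_i)$ to $\sum g$.

Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $\epsilon,D>0$ we have $P(|\xi|>n^\epsilon\zeta)\le n^{-D}$ for large $n$, uniformly in any nonrandom indices. This relation is preserved by maxima over polynomially many indices. Put
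$$r_n=1+J^2/\sqrt n .$$
By A2, a term that is $O_\prec(r_n)$ is $o_p(\sqrt J)$.

We use two standard tools. First, let $\xi_i$ be martingale differences in a Hilbert space, with norms at most $b$ and conditional second moments at most $\sigma^2$. Bernstein's inequality (Pinelis, 1994) bounds $P(|\sum_{i\le n}\xi_i|\ge x)$ by $2\exp\{-x^2/(2n\sigma^2+2bx/3)\}$. Hence
$$\Big|\sum_{i\le n}\xi_i\Big|\prec\sigma\sqrt n+b.\tag{A.1}$$

Second, the maximum of $M$ centered jointly Gaussian variables with variances at most $\sigma^2$ has variance at most $\sigma^2$ and mean at most $\sigma\sqrt{2\log M}$. For independent variables of variance $\sigma^2$, the mean is asymptotic to this bound. By the Sudakov–Fernique inequality, increasing all increment variances cannot decrease the expected maximum (Adler and Taylor, 2007, Chapter 2).

Define
$$A_\eta s=\frac{f_{\eta,s}}{f^{\rm o}},\qquad L(\eta)=\max_{s\in\mathcal S\cap E_J}\sum\log A_\eta s,\qquad L_k=\max_{\eta\in\mathcal H_k}L(\eta).$$
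Thus $\ell_k-\ell_{k'}=L_k-L_{k'}$. The operator $A_\eta$ is linear, and
$$V_\eta=\Big\{A_\eta s:\ s\in E_J,\ \int s\,d\beta=0\Big\}$$
consists of functions with mean zero under $f^{\rm o}$. Let $P_\eta$ be the orthogonal projection onto $V_\eta$, let $K_\eta(x,x')$ be its kernel, and set
$$Q_\eta=\frac1n\sum_{i,j}K_\eta(X_i,X_j).$$
Finally, $(Z_\eta)$ denotes a centered Gaussian family with covariance $\operatorname{tr}(P_\eta P_{\eta'})/J$.

### A.1 Technical Lemmas

Let $B_1,\dots,B_J$ be the B-spline basis of $E_J$. These functions are nonnegative and sum to one, and each is supported on at most $m$ consecutive cells. Put $\dot s(y)=\sqrt y\,(1-y)s'(y)$.

**Lemma A.1.** *For $s=\sum_j\alpha_jB_j\in E_J$,*
$$\|s\|_\beta^2\asymp J^{-1}\sum_j\alpha_j^2,\quad\|s\|_\infty\le C\sqrt J\|s\|_\beta,\quad\|\dot s\|_\beta\le CJ\|s\|_\beta,\quad\|\dot s\|_\infty\le CJ\|s\|_\infty .$$
*Moreover, $e_J\to0$. Under A3, the members of any bounded subset of $C^m[0,1]$ are approximated by $E_J$ with uniform error $o(n^{-1/2})$. The approximants can be chosen to preserve $\int s\,d\beta$ at the cost of doubling the error.*

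*Proof.* Write $I_j=[y_{j-1},y_j]$. The form of the beta density gives
$$y_j\asymp(j/N)^{2/p},\qquad|I_j|\asymp y_j/j\qquad(j\le N/2).$$
For the remaining cells, with $i=N+1-j$,
$$1-y_{j-1}\asymp(i/N)^{2/\nu},\qquad|I_j|\asymp(1-y_{j-1})/i .$$
On the middle third of $I_j$, the density of $\beta$ is at least $c/(J|I_j|)$. Equivalence of norms on polynomials of degree less than $m$ therefore yields
$$\sup_{I_j}s^2\le CJ\int_{I_j}s^2\,d\beta .$$
This proves the second assertion. Together with $|\alpha_j|\le C\sup_{\operatorname{supp}B_j}|s|$ (de Boor, 2001, Chapter XI) and $s^2\le\sum_j\alpha_j^2B_j$, it proves the first.

The cell estimates also give $\sup_{I_j}\sqrt y(1-y)\le CJ|I_j|$. By Markov's polynomial inequality, $\sup_{I_j}|\dot s|\le CJ\sup_{I_j}|s|$, and both derivative bounds follow.

The largest cell has length $h\le CJ^{-2/\max(p,\nu)}$. The spline approximation error tends to zero for continuous functions and is at most $Ch^m\|s^{(m)}\|_\infty$ on $C^m[0,1]$ (de Boor, 2001, Chapter XII). Under A3, $h^m=o(n^{-1/2})$. Adding a constant restores the integral. ∎

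The next lemma shows that no configuration of $k$ centers can nearly annihilate a radial perturbation. This is what makes localization of $\eta$ unnecessary. Put $\varrho(\eta,\eta')=|\omega-\omega'|+J|\theta-\theta'|$.

**Lemma A.2.** *Uniformly over $\eta,\eta'\in\mathcal H_k$ and $s\in E_J$,*
$$c\|s\|_\beta\le\|A_\eta s\|\le C\|s\|_\beta,\qquad\|A_\eta s\|_\infty\le C\|s\|_\infty,\tag{A.2}$$
$$\|(A_\eta-A_{\eta'})s\|_\infty\le C\varrho(\eta,\eta')\|s\|_\infty,\qquad E(Z_\eta-Z_{\eta'})^2\le C\varrho(\eta,\eta')^2.\tag{A.3}$$
*In particular, $\dim V_\eta=J-1$ and $K_\eta(x,x)\le CJ$.*

*Proof.* Both $f^{\rm o}(x)$ and $q(\Sigma^{-1/2}(x-\mu))$ are uniformly comparable to $q(x)$. This gives the upper bounds in (A.2), for any bounded $s$.

For the lower bound, let $\sigma$ be the uniform law on the unit sphere. We claim that
$$\kappa^2:=\inf\int\Big|\sum_{c=1}^k\omega_ce^{i\vartheta^\top z_c}\Big|^2\sigma(d\vartheta)>0,\tag{A.4}$$
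where the infimum is over all probability vectors $\omega$ and all $z_1,\dots,z_k\in\mathbb R^p$.

Suppose that the integral tends to zero along a sequence. Pass to a subsequence along which the weights converge and each difference $z_c-z_{c'}$ either converges or tends to infinity. Group together the indices whose differences converge. Since $p\ge2$, the Fourier transform of $\sigma$ vanishes at infinity, so cross terms between groups tend to zero. A group of positive limiting weight then yields an identity
$$\sum_jw_je^{i\vartheta^\top\zeta_j}=0\qquad(|\vartheta|=1),$$
with $w_j>0$ and distinct $\zeta_j$.

Choose orthonormal vectors $u_1,u_2$ for which the numbers $u_2^\top\zeta_j$ are distinct, and set $\vartheta=u_1\cos\alpha+u_2\sin\alpha$. The identity extends analytically to complex $\alpha$. At $\alpha=-i\tau$, its $j$th term has modulus $w_j\exp(u_2^\top\zeta_j\sinh\tau)$. One term dominates as $\tau\to\infty$, a contradiction. This proves (A.4).

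Let $G=\sum_c\omega_c\delta_{\Sigma^{-1/2}\mu_c}$. The Fourier transform of a radial function is radial. Plancherel's identity in polar coordinates and (A.4) therefore give $\|G*F\|_2\ge\kappa\|F\|_2$ for all radial $F\in L^2(dx)$.

Now put $w_R(x)=(1+|x|^2/R^2)^{(p+\nu)/4}$ for $R\ge1$. Since $|\nabla\log w_R|\le C/R$ and the support of $G$ is uniformly bounded,
$$\|w_R(G*F_s)-G*(w_RF_s)\|_2\le(C/R)\|w_RF_s\|_2 .$$
For a fixed large $R$, it follows that $\|w_R(G*F_s)\|_2\ge(\kappa/2)\|w_RF_s\|_2$. These two norms are comparable to $\|A_\eta s\|$ and $\|s\|_\beta$, respectively, which completes (A.2). By Lemma A.1, $\|v\|_\infty\le C\sqrt J\|v\|$ on $V_\eta$, and hence $K_\eta(x,x)\le CJ$.

Direct differentiation gives $(1+|x|)|\nabla F_s(x)|\le CF_{|s|+|\dot s|}(x)$. Integrate the derivative of (2.1) along the segment from $\eta$ to $\eta'$ and apply Lemma A.1. This gives the first bound in (A.3), and also $\|A_\eta-A_{\eta'}\|_{\rm op}\le C\varrho(\eta,\eta')$.

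With $A$ the restriction of $A_\eta$ to splines of integral zero, $P_\eta=A(A^*A)^{-1}A^*$. By (A.2), $\|P_\eta-P_{\eta'}\|_{\rm op}\le C\varrho(\eta,\eta')$. The second bound in (A.3) follows because $E(Z_\eta-Z_{\eta'})^2=\|P_\eta-P_{\eta'}\|_{\rm HS}^2/J$ and the difference has rank at most $2J$. ∎

**Lemma A.3.** *(a) Simultaneously for all $\eta\in\mathcal H_k$ and $s\in\mathcal S\cap E_J$,*
$$\sum\log A_\eta s\le-cn\|A_\eta s-1\|^2+O_\prec(J).$$

*(b) For each nonrandom $\eta\in\mathcal H_k$, $L(\eta)\le Q_\eta/2+O_\prec(r_n)$.*

*(c) Let $s_1\in\mathcal S\cap E_J$ be nonrandom, with values in a fixed compact subset of $(\Lambda^{-1},\Lambda)$. If $\|A_\eta s_1-1\|_\infty\le e=o(1)$, then*
$$L(\eta)\ge Q_\eta/2-Cne^2-O_\prec(r_n).$$

*Proof.* (a) We use the usual Hellinger argument (cf. Wong and Shen, 1995). The functions $1+u=A_\eta s$ have mean one and take values in $[c,C]$, so $E\sqrt{1+u}\le\exp(-c\|u\|^2)$. Markov's inequality gives
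$$P\Big(\tfrac12\sum\log(1+u)\ge-cn\|u\|^2+x\Big)\le\exp(-x).$$
By (A.2) and (A.3), this class has a uniform $n^{-2}$-net of cardinality $\exp(CJ\log n)$. A union bound proves (a).

(b) Let $\phi$ be a vector listing an orthonormal basis of $V_\eta$. Then $|\phi|^2\le CJ$, and (A.1) gives
$$Q_\eta=\frac1n\Big|\sum\phi\Big|^2\prec J,\qquad\Big\|\frac1n\sum\phi\phi^\top-I\Big\|_{\rm HS}\prec\frac J{\sqrt n}.$$
Consider a possibly random $v=\alpha^\top\phi$ with $|\alpha|\prec\sqrt{J/n}$. We have $\|v\|_\infty\prec J/\sqrt n$ and $\sum v^2=n|\alpha|^2+O_\prec(r_n)$. Consequently, $\sum|v|^3+\sum v^4\prec r_n$, and
$$\sum\log(1+v)=\alpha^\top\sum\phi-\frac n2|\alpha|^2+O_\prec(r_n).\tag{A.5}$$
The quadratic in (A.5) has maximum $Q_\eta/2$.

There is nothing to prove when $L(\eta)\le0$. When $L(\eta)>0$, part (a) shows that the maximizer $1+u$ satisfies $\|u\|\prec\sqrt{J/n}$. Write $u=v+b$ with $v=P_\eta u=\alpha^\top\phi$. The function $b=(I-P_\eta)(A_\eta1-1)$ is nonrandom and centered.

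Fix a small $\epsilon>0$. Outside a negligible event, $L(\eta)>0$ forces $\|v\|_\infty\le1/2$, $\|b\|_\infty\le C$, and $\|b\|\le n^\epsilon\sqrt{J/n}$. If the nonrandom function $b$ violates these bounds, then $\{L(\eta)>0\}$ is itself negligible. We may therefore assume that they hold.

Apply the inequality $\log(1+z)\le z-cz^2$, valid for $-1<z\le C$, to
$$z=\frac b{1+v}=b-bv+\frac{bv^2}{1+v}.$$
Young's inequality then gives
$$\log(1+v+b)\le\log(1+v)+(b-cb^2)-bv+Cv^4 .$$
By (A.1),
$$\sum(b-cb^2)\le-cn\|b\|^2+O_\prec(\sqrt n\|b\|+1)\le O_\prec(1).$$
The vector $b\phi$ is centered because $b\perp V_\eta$, so
$$\Big|\sum bv\Big|\le|\alpha|\,\Big|\sum b\phi\Big|\prec\sqrt{J/n}\,\big(\sqrt{nJ}\|b\|+\sqrt J\big)\le2n^\epsilon r_n .$$
Since $\epsilon$ is arbitrary, (A.5) proves (b).

(c) Take $\alpha=n^{-1}\sum\phi$ and $v=\alpha^\top\phi=A_\eta s_2$, where $\int s_2\,d\beta=0$. By Lemmas A.1 and A.2, $\|s_2\|_\infty\prec J/\sqrt n$, so $s_1+s_2\in\mathcal S$ outside a negligible event. With $b=A_\eta s_1-1$, the same substitution in $\log(1+z)\ge z-z^2$, valid for $|z|\le1/2$, gives
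$$\log(1+v+b)\ge\log(1+v)+b-bv-Cb^2-Cv^4 .$$
Here $\sum b\prec e\sqrt n$ and $\sum b^2\le ne^2$. Also, by (A.1),
$$\sum bv=\alpha^\top\sum(b\phi-E\,b\phi)+\sum P_\eta b\prec eJ+e\sqrt n\le Ce\sqrt n .$$
Now use (A.5) and $n^\epsilon e\sqrt n\le ne^2+n^{2\epsilon}$. ∎

The following comparison combines the martingale representation of degenerate $U$-statistics (Hall, 1984) with Lindeberg's method for a smoothed maximum (Chatterjee, 2005; Chernozhukov, Chetverikov and Kato, 2013).

**Lemma A.4.** *For nonrandom sets $\mathcal N\subset\mathcal H_k$ with $1\le|\mathcal N|\le n^C$,*
$$\max_{\eta\in\mathcal N}\frac{Q_\eta}2=\frac J2+\sqrt{\frac J2}\;E\max_{\eta\in\mathcal N}Z_\eta+O_p(\sqrt J).$$

*Proof.* Define
$$S_{j\eta}=\sum_{i<j}K_\eta(X_i,\cdot),\qquad D_{j\eta}=\frac{\sqrt2}{n\sqrt J}\,S_{j\eta}(X_j).$$
By (A.1), the diagonal part of $Q_\eta$ is $J-1+O_\prec(J/\sqrt n)$. The remaining part is $\sqrt{2J}\sum_jD_{j\eta}$. The vectors $D_j=(D_{j\eta})_{\eta\in\mathcal N}$ are martingale differences. Since $\|S_{j\eta}\|\prec\sqrt{nJ}$, we have $|D_j|_\infty\prec\sqrt{J/n}$.

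To evaluate their conditional covariances, write
$$\langle S_{j\eta},S_{j\eta'}\rangle=\sum_{i<j}\langle K_\eta(X_i,\cdot),K_{\eta'}(X_i,\cdot)\rangle+\sum_{i<j}\big(P_\eta S_{i\eta'}+P_{\eta'}S_{i\eta}\big)(X_i).$$
The first sum has independent terms bounded by $CJ$, each with mean $\operatorname{tr}(P_\eta P_{\eta'})$. The second is a martingale. Stop it when $\|S_{i\eta}\|+\|S_{i\eta'}\|$ first exceeds $n^\epsilon\sqrt{nJ}$. Before that time, its increments are at most $Cn^\epsilon J\sqrt n$ and its conditional variances are at most $n^{1+2\epsilon}J$. By (A.1), the inner product equals $(j-1)\operatorname{tr}(P_\eta P_{\eta'})+O_\prec(n\sqrt J)$. Hence
$$E(D_{j\eta}D_{j\eta'}\mid X_1,\dots,X_{j-1})=\frac{2(j-1)}{n^2}E(Z_\eta Z_{\eta'})+O_\prec\Big(\frac1{n\sqrt J}\Big).\tag{A.6}$$

Let $G_j$ be independent centered Gaussian vectors, independent of the data, whose covariances are the leading terms in (A.6). Their sum is distributed as $(1-1/n)^{1/2}Z$. Put $\tau=\log(2|\mathcal N|)$ and
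$$\Phi(z)=g\Big(\tau^{-1}\log\sum_\eta\exp(\tau z_\eta)-E\max_\eta Z_\eta\Big),$$
where $g$ is smooth and compactly supported. The smoothed maximum differs from $\max_\eta z_\eta$ by at most one. The absolute values of the second and third partial derivatives of $\Phi$ sum to at most $C\tau$ and $C\tau^2$, respectively.

Replace $D_j$ by $G_j$ one index at a time, expanding $\Phi$ around $\sum_{i<j}D_i+\sum_{i>j}G_i$. The first-order terms have mean zero. The second-order terms are controlled by (A.6), and the third-order terms by $|D_j|_\infty^3$ and $|G_j|_\infty^3$. All data-dependent quantities have deterministic polynomial bounds, so the $\prec$ estimates pass to expectations. For small $\epsilon>0$,
$$\Big|E\Phi\Big(\sum_jD_j\Big)-E\Phi\Big(\sum_jG_j\Big)\Big|\le Cn^\epsilon\big(J^{-1/2}+J^{3/2}n^{-1/2}\big)\longrightarrow0 .$$
The Gaussian maximum has variance at most one and mean $O(\sqrt{\log n})$. Taking $g$ between the indicators of $[-R,R]$ and $[-R-1,R+1]$, with $R$ large, shows that $\max_\eta\sum_jD_{j\eta}-E\max_\eta Z_\eta$ is bounded in probability. ∎

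The last two lemmas assume A3 and concern parameters with $\Sigma=\Sigma^{\rm o}$. Likelihood ratios are invariant under linear changes of coordinates, so for these parameters we work in coordinates with $\Sigma^{\rm o}=I$.

Fix an integer $t\ge1$ and a spherically symmetric probability measure $\lambda$ on the closed unit ball. A *splitting of radius $\varepsilon$* replaces each true cluster $a$ by clusters with centers $\mu_a^{\rm o}+\varepsilon z_c$ and weights $\omega_a^{\rm o}w_c$. For each $a$, the measure $\sum_cw_c\delta_{z_c}$ must be a probability measure on the closed unit ball with the same moments as $\lambda$ up to order $t$. We write $a(c)$ for the true cluster from which $c$ arises. For small $\varepsilon$, a splitting with at most $k$ centers belongs to $\mathcal H_k$, after adding clusters of weight zero if necessary.

**Lemma A.5.** *Uniformly over nonrandom splittings $\eta$ with at most $k$ centers and radius $\varepsilon=o(1)$,*
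$$L(\eta)\ge Q_\eta/2-Cn\varepsilon^{2t+2}-O_\prec(r_n).$$

*Proof.* Put $\zeta=(1+|x|^2)^{-1}$. The functions $F_s$ with $s\in C^\infty[0,1]$ are exactly the products of $\zeta^{(p+\nu)/2}$ with smooth functions of $\zeta\in[0,1]$. Each of their partial derivatives is $O(q)$, because each partial derivative of $\zeta$ is $O(\zeta)$. The identity
$$\Delta g(\zeta)=4\zeta^3(1-\zeta)g''(\zeta)+\zeta^2(8-2p-8\zeta)g'(\zeta)$$
shows that the Laplacian preserves this class.

By spherical symmetry, $\int\exp(-\xi^\top z)\lambda(dz)$ is a power series in $|\xi|^2$ with constant term one. Let $\sum_j\chi_j|\xi|^{2j}$ be its reciprocal, and define $s_\varepsilon$ by
$$F_{s_\varepsilon}=\sum_{2j\le t}\chi_j\varepsilon^{2j}\Delta^jF_{s^{\rm o}} .$$
Then $\int s_\varepsilon\,d\beta=1$, and $s_\varepsilon\to s^{\rm o}$ in $C^m[0,1]$ as $\varepsilon\to0$.

Expand $\sum_cw_cF_{s_\varepsilon}(x-\varepsilon z_c)$ in $\varepsilon$ through order $t$. The coefficients involve only moments shared with $\lambda$. By the choice of the $\chi_j$, all terms of orders $1,\dots,t$ cancel, so
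$$\Big|\sum_cw_cF_{s_\varepsilon}(x-\varepsilon z_c)-F_{s^{\rm o}}(x)\Big|\le C\varepsilon^{t+1}q(x).$$
The same $s_\varepsilon$ serves every true cluster. Thus $\|A_\eta s_\varepsilon-1\|_\infty\le C\varepsilon^{t+1}$. Replace $s_\varepsilon$ by its spline approximant from Lemma A.1, and apply Lemma A.3(c) with $e=C\varepsilon^{t+1}+o(n^{-1/2})$. ∎

Define $R_\mu:E_J\to L^2(f^{\rm o}dx)$ by $R_\mu s=F_s(\cdot-\mu)/f^{\rm o}$, and put $W_a=R_{\mu_a^{\rm o}}^*R_{\mu_a^{\rm o}}$. By (A.2) for a single cluster, $cI\preceq W_a\preceq CI$, with constants that do not depend on $k$. Call two points *separated* if their distance is at least $\sqrt{\log J}/J$.

**Lemma A.6.** *Let $\eta$ and $\eta'$ be splittings with radii $o(1)$ and a common index set of size at most $k$. Suppose that the centers of each are pairwise separated. Let $\mathcal D$ be a set of indices $c$ for which $\mu_c$ is separated from every center of $\eta'$. Then, uniformly,*
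$$E(Z_\eta-Z_{\eta'})^2\ge\frac2J\sum_{c\in\mathcal D}\omega_c^2\operatorname{tr}\big(W_{a(c)}M^{-1}\big)-o(1),\qquad M=\sum_c\omega_c^2W_{a(c)} .$$

*Proof.* We first show that, uniformly over separated $\mu,\mu'$ in a bounded set,
$$\|R_\mu^*R_{\mu'}\|_{\rm HS}^2=o(J).\tag{A.7}$$
Let $\pi_{jl}$ be the probability that $\Psi(|X_1-\mu|^2)\in I_j$ and $\Psi(|X_1-\mu'|^2)\in I_l$. By Lemma A.1 and the local support of the B-splines,
$$\|R_\mu^*R_{\mu'}\|_{\rm HS}^2\le CJ^2\sum_{j,l}\langle R_\mu B_j,R_{\mu'}B_l\rangle^2\le CJ^2\sum_{j,l}\pi_{jl}^2 .$$
All row and column sums of $(\pi_{jl})$ are at most $C/J$. For fixed $\delta>0$, the pairs with $j$ or $l$ outside $[\delta N,(1-\delta)N]$ therefore contribute at most $C\delta/J$ to $\sum\pi_{jl}^2$.

For the remaining pairs, $\Psi^{-1}(I_j)$ and $\Psi^{-1}(I_l)$ are intervals of length at most $C_\delta/J$ within $[C_\delta^{-1},C_\delta]$. In polar coordinates $x=\mu+r\vartheta$, with $d=|\mu-\mu'|$ and a suitable first axis,
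$$|x-\mu'|^2=r^2+d^2+2rd\,\vartheta_1 .$$
Given $r$, the second cell condition confines $\vartheta_1$ to an interval of length $O(1/(Jd))=o(1)$. Since $p\ge2$, the law of $\vartheta_1$ under $\sigma$ has no atoms. Using $f^{\rm o}(x)\le Cq(x-\mu)$, we obtain $\pi_{jl}=o(1/J)$ uniformly over these pairs. Thus $\sum\pi_{jl}^2\le C\delta/J+o(1/J)$, and (A.7) follows on letting $\delta\to0$.

Next, $\|R_\mu s\|^2=\int F_s(z)^2/f^{\rm o}(z+\mu)\,dz$, and $\log f^{\rm o}$ is Lipschitz under A3. Therefore
$$\|R_{\mu_c}^*R_{\mu_c}-W_{a(c)}\|_{\rm op}=o(1).\tag{A.8}$$

Regard $A=A_\eta=\sum_c\omega_cR_{\mu_c}$ as an operator on all of $E_J$. Write $A=A_1+A_2$, where $A_2$ collects the terms with $c\in\mathcal D$. Let $\Pi$ and $\Pi'$ be the projections onto $A_\eta E_J$ and $A_{\eta'}E_J$. Since $P_\eta\preceq\Pi$ and $P_{\eta'}\preceq\Pi'$,
$$\operatorname{tr}(P_\eta P_{\eta'})\le\operatorname{tr}(\Pi\Pi')=\|\Pi'A(A^*A)^{-1/2}\|_{\rm HS}^2 .$$
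By (A.2) and (A.7), $\|\Pi'A_2\|_{\rm HS}\le C\|A_{\eta'}^*A_2\|_{\rm HS}=o(\sqrt J)$. Hence
$$\operatorname{tr}(P_\eta P_{\eta'})\le\operatorname{tr}\{A_1^*A_1(A^*A)^{-1}\}+o(J).$$
By (A.7) and (A.8), up to errors of Hilbert–Schmidt norm $o(\sqrt J)$,
$$A^*A=M,\qquad A_1^*A_1=M-\sum_{c\in\mathcal D}\omega_c^2W_{a(c)} .$$
The spectra of $A^*A$ and $M$ lie in $[c,C]$, so their inverses also differ by $o(\sqrt J)$ in that norm. It follows that
$$\operatorname{tr}(P_\eta P_{\eta'})\le J-\sum_{c\in\mathcal D}\omega_c^2\operatorname{tr}(W_{a(c)}M^{-1})+o(J).$$
Finally, $E(Z_\eta-Z_{\eta'})^2=2\{J-1-\operatorname{tr}(P_\eta P_{\eta'})\}/J$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal N$ be an $n^{-2}$-net of $\mathcal H_k$ of polynomial cardinality. By (A.3), $L_k\le\max_{\mathcal N}L(\eta)+C$.

Partition $\mathcal N$ into at most $C(\log J)^k(J\log J)^{d_k}$ classes of $\varrho$-diameter at most $1/\log J$, and choose one representative from each. Apply the Gaussian maximal inequality to the representatives and, using (A.3), to the increments within classes. This gives
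$$E\max_{\mathcal N}Z_\eta\le\sqrt{2d_k\log J+C\log\log J}+\frac{C\sqrt{\log n}}{\log J}=\sqrt{2d_k\log J}+o(1).$$
Lemmas A.3(b) and A.4 now yield
$$L_k\le J/2+\sqrt{d_kJ\log J}+O_p(\sqrt J).\tag{A.9}$$

Next apply Lemma A.3(c) at $\eta^{\rm o}$ with a spline approximant of $s^{\rm o}$, and Lemma A.4 with $\mathcal N=\{\eta^{\rm o}\}$. We obtain
$$L_{k^*}\ge J/2-Cne_J^2-O_p(\sqrt J).\tag{A.10}$$
Subtracting (A.10) from (A.9) proves the first assertion.

For $k<k^*$, the norm $\|A_\eta s-1\|$ is bounded away from zero on $\mathcal H_k\times\mathcal S$. Otherwise, along a sequence on which it tends to zero, we could arrange that $\eta_j\to\eta$ and that $s_j\to s\in\mathcal S$ in the weak-star topology of $L^\infty(\beta)$. The laws with densities $f_{\eta_j,s_j}$ would converge weakly both to $f_{\eta,s}$ and to $f^{\rm o}$, contradicting the minimality of $k^*$.

By Lemma A.3(a), $L_k\le-cn$ with probability tending to one. Since $e_J\to0$, comparison with (A.10) proves the second assertion. ∎

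### A.3 Proof of Theorem 2

The upper bound follows from Theorem 1, because $ne_J^2\to0$ and $d_k/(pk)\to1$ as $k\to\infty$.

For the lower bound, fix $\delta\in(0,1/3)$ and put $\varepsilon=J^{-\delta}$. Choose $t$ with $2(t+1)\delta\gamma>1$, so that $n\varepsilon^{2t+2}\to0$. Let $\lambda$ be the uniform law on the unit ball.

*Step 1: clouds with freely movable centers.* We claim that, for every sufficiently large integer $r$, the unit ball contains $r$ disjoint closed cubes of positive volume with the following property. Any choice of one point $z_c$ from each cube admits weights
$$w_c\in[(1-\delta)/r,\ (1+\delta)/r]$$
that reproduce the moments of $\lambda$ up to order $t$.

Let $\psi$ be the vector of monomials of degree at most $t$, including the constant, and let $\lambda_r=r^{-1}\sum_c\delta_{z_c}$. The weights
$$w_c=\frac{1+h^\top\psi(z_c)}r,\qquad h=\Big(\int\psi\psi^\top d\lambda_r\Big)^{-1}\int\psi\,d(\lambda-\lambda_r),$$
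match the moments exactly. Choose distinct interior points for which $\lambda_r\to\lambda$ weakly. Since $\int\psi\psi^\top d\lambda$ is positive definite, $h\to0$. For each large $r$, continuity in the points provides the cubes.

*Step 2: allocation among the true clusters.* For a probability vector $x=(x_1,\dots,x_{k^*})$ with positive entries, put
$$M_x=\sum_a(\omega_a^{\rm o})^2W_a/x_a .$$
The function $\log\det M_x$ tends to infinity at the boundary of the simplex, so it has an interior minimizer $x$, which may depend on $n$. The Lagrange condition states that $(\omega_a^{\rm o}/x_a)^2\operatorname{tr}(W_aM_x^{-1})$ does not depend on $a$. Multiplying by $x_a$ and summing identifies the common value:
$$(\omega_a^{\rm o}/x_a)^2\operatorname{tr}(W_aM_x^{-1})=J\qquad\text{for all }a.\tag{A.11}$$
Since $cI\preceq W_a\preceq CI$, equation (A.11) bounds all ratios $x_a/x_{a'}$. Thus $\min_ax_a$ has a positive lower bound that depends on neither $n$ nor $k$.

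Fix a large $k$ and give true cluster $a$ a cloud of $k_a=\lfloor kx_a\rfloor$ centers, using Step 1. The total number of centers lies between $k-k^*$ and $k$. If $k$ is large enough, every resulting splitting satisfies
$$(1-\delta)\frac{\omega_a^{\rm o}}{kx_a}\le\omega_c\le(1+2\delta)\frac{\omega_a^{\rm o}}{kx_a},\qquad a=a(c).$$
The operator $M$ of Lemma A.6 then obeys $M\preceq(1+2\delta)^2M_x/k$. By (A.11),
$$\omega_c^2\operatorname{tr}(W_{a(c)}M^{-1})\ge\Big(\frac{1-\delta}{1+2\delta}\Big)^2\frac Jk.\tag{A.12}$$

*Step 3: Gaussian comparison.* Since $k$ is fixed, only finitely many cubes occur as $n$ varies. Place in each cube a grid with spacing $\log J/(\varepsilon J)$, which has $J^{p(1-\delta)+o(1)}$ points. Let $\mathcal N$ be the set of splittings of radius $\varepsilon$ obtained by choosing one grid point from each cube. Its cardinality is polynomial in $n$, and for large $n$ any two distinct candidate centers are separated.

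Let $\eta,\eta'\in\mathcal N$, and let $\mathcal D$ be the set of cubes in which their choices differ. Since $(1-\delta)/(1+2\delta)>1-3\delta$, Lemma A.6 and (A.12) give, for large $n$,
$$E(Z_\eta-Z_{\eta'})^2\ge2(1-3\delta)^2|\mathcal D|/k .$$
The right-hand side is the increment variance of
$$Y_\eta=(1-3\delta)k^{-1/2}\sum_c\xi_{c,z_c},$$
where the $\xi_{c,z}$ are independent standard normal variables. This process is maximized separately in each cube. The Sudakov–Fernique inequality therefore yields
$$E\max_{\mathcal N}Z_\eta\ge(1-o(1))(1-3\delta)\frac{k-k^*}{\sqrt k}\sqrt{2p(1-\delta)\log J}.$$

Apply Lemmas A.5 and A.4 to bound $L_k\ge\max_{\mathcal N}L(\eta)$ from below, and subtract (A.9) with $k^*$ in place of $k$. The result is
$$\frac{\ell_k-\ell_{k^*}}{\sqrt{pkJ\log J}}\ge(1-3\delta)\sqrt{1-\delta}\,\Big(1-\frac{k^*}k\Big)-\sqrt{\frac{d_{k^*}}{pk}}-o_p(1).$$
Choosing $\delta$ small and then $k$ large completes the proof. ∎

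### A.4 Proof of Theorem 3

We first sharpen the upper bound on $L_1$. By (A.10), $L_1>0$ with probability tending to one. On this event, Lemma A.3(a) shows that a one-cluster maximizer satisfies $\|A_{\hat\eta}\hat s-1\|\prec\sqrt{J/n}$.

Since $\nu>4$, the Cauchy–Schwarz inequality shows that the first and second moments of the fitted law differ from the true moments by $O_\prec(\sqrt{J/n})$. For a single cluster, $\mu$ is the mean and $\Sigma$ is the covariance matrix divided by its first diagonal entry. Hence $\varrho(\hat\eta,\eta^{\rm o})\prec J^{3/2}/\sqrt n$ on this event. By A2, there is $c>0$ such that $\varrho(\hat\eta,\eta^{\rm o})\le n^{-c}$ with probability tending to one.

On an $n^{-2}$-net of this neighborhood, (A.3) gives $E\max Z_\eta\le Cn^{-c}\sqrt{\log n}=o(1)$. Lemmas A.3(b) and A.4 then imply
$$L_1\le J/2+O_p(\sqrt J).\tag{A.13}$$

Because $\gamma>2/(4t+5)$, there is $\delta\in(0,1)$ with $(2t+2)(1-\delta)+1/2>1/\gamma$. Take $\lambda=\sigma$, and let $\mathcal N$ consist of the equally weighted splittings along the given design with radii
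$$\varepsilon=\frac{j\log J}J,\qquad1\le j\le\frac{J^\delta}{\log J}.$$
For all of these, $n\varepsilon^{2t+2}=o(\sqrt J)$.

For large $n$, all centers of all these splittings are pairwise separated. Lemma A.6, with $\mathcal D$ equal to the whole index set, gives $E(Z_\eta-Z_{\eta'})^2\ge2-o(1)$ for distinct $\eta,\eta'\in\mathcal N$. Comparison with independent variables yields
$$E\max_{\mathcal N}Z_\eta\ge(1-o(1))\sqrt{2\delta\log J}.$$
By Lemmas A.5 and A.4, $L_k\ge J/2+(1-o_p(1))\sqrt{\delta J\log J}$. Subtracting (A.13) proves the theorem. ∎

### A.5 Proof of Theorem 4

(i) By Theorem 1, with probability tending to one, $\ell_k-\ell_{k^*}<a_n$ for every $k^*<k\le\bar k$, and $\ell_k-\ell_{k^*}\le-cn<-k^*a_n$ for every $k<k^*$. Thus $k^*$ is the unique maximizer in (3.2).

(ii) Theorem 2, or Theorem 3 when it applies, provides $k_1>k^*$ and $c>0$ such that $\ell_{k_1}-\ell_{k^*}\ge c\sqrt{J\log J}$ with probability tending to one. Take $c_1=c/k_1$. Since $\ell_k$ is nondecreasing in $k$, the criterion at $k_1$ then exceeds its value at every $k\le k^*$.

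(iii) Put $k'=\lfloor(1-\epsilon)\bar k\rfloor$. For large $\bar k$, apply Theorem 2 to $k'$ and $\bar k$ with a sufficiently small tolerance. With probability tending to one,
$$\ell_{\bar k}-\ell_{k'}\ge c\sqrt{J\log J}>\bar k\,a_n .$$
By monotonicity of $\ell_k$, the criterion at $\bar k$ exceeds its value at every $k\le k'$. ∎
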